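# Comparing Networks of High-Dimensional Point Processes Without Learning Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike trains are often recorded in many short experiments, and pooling them requires knowing which experiments have similar connectivity networks. Learning one network of $p$ units takes time of order $\log p$, so this similarity seems to become available only when pooling is no longer needed. We show that this is not so. For broad classes of linear and non-linear Hawkes processes with bounded degree and non-vanishing edge strength, we estimate the number of edges shared by two unknown networks to within $\delta p$ from recordings of length $O(\log(1/\delta))$, for every $p$. Any number of units may be hidden. For $M$ experiments of length $T$, the minimax error over all pairwise similarities is $p\min\{1,e^{-\Theta(T)}\log M\}$. This yields an order-preserving similarity measure, answering a question of Wang and Shojaie (2021), at durations for which no estimator of a single network does appreciably better than the empty graph. It also yields a polynomial-time joint estimator that adapts to unknown similarity and needs only order $\log\log M$ time per experiment. We show that dimension-free comparison is impossible for Ising models.

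## 1 Introduction

Recordings from large neuronal populations take the form of multivariate point processes. The Hawkes process (Hawkes, 1971) describes such data through a directed network, in which an edge means that the spikes of one unit directly change the firing rate of another. Regularized estimators of this network were developed by Hansen et al. (2015) and Chen et al. (2017). More recently, Mossel and Sridhar (2026) recovered the undirected graph of a non-stationary linear process in polylogarithmic time. Linkerhägner et al. (2026) showed that time of order $\log p$ is necessary and sufficient for recovering sparse, weakly coupled linear networks of $p$ units.

Neuroscience studies, however, often consist of many brief experiments, such as the 80 in Bolding and Franks (2018). Wang and Shojaie (2021) proposed to estimate their networks jointly, fusing two networks more strongly when they share more edges. This *oracle similarity* is unknown, so they replaced it with the overlap of thresholded cross-covariance matrices. They closed by asking for an effective *order-preserving* measure, one that ranks pairs of experiments as the oracle does. Their candidate, based on connected components, cannot tell circles from stars. Their theory also requires $\log p=o(T^{1/5})$ in every experiment, a regime in which each network can be learned separately.

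The underlying question is thus whether networks can be compared when they cannot be learned. In Sections 3 and 4 we show that they can. For $M$ experiments of length $T$, the minimax risk $\mathcal R$ for estimating all oracle similarities satisfies
$$
c\,p\min\{1,e^{-CT}\log M\}\ \le\ \mathcal R\ \le\ C\,p\min\{1,e^{-cT}\log M\}. \tag{1}
$$
For small $\delta$, accuracy $\delta p$ therefore takes time of order $\log(1/\delta)+\log\log M$, which does not involve $p$. In Section 5 we use this estimate to recover the networks themselves from experiments of comparable length.

The closest work on comparing graphs is that of Gangrade et al. (2020), who test an Ising model against a *known* reference. They show that small changes are as hard to detect as the graph is to learn, and that large changes are easier in special cases such as trees. They conjecture that the cost of detecting $s$ changes is governed by $\log(1+p^2/s^2)$. Our bound has this form, for Hawkes processes and with both networks unknown. In the broken sample problem (Bai and Hsing, 2005; Paslev and Huleihel, 2023; Jiao et al., 2025), dependence through a hidden matching can be detected before the matching can be found. That problem involves independent pairs with a known law, whereas we must count direct edges in the presence of feedback and common inputs. Delattre and Fournier (2016) estimate the edge density of a Hawkes network without recovering it, for dense random graphs in a mean-field scaling.

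## 2 Background: The Hawkes Process

Consider a finite collection of counting processes $N_i$ on $\mathbb R$ with intensities
$$
\lambda_i(t)=g_i\Big(\mu_i+\sum_j\beta_{ij}\int_{-\infty}^{t-}\kappa_j(t-s)\,dN_j(s)\Big). \tag{2}
$$
Here $g_i\ge0$ is the link function, $\mu_i$ the background input and $\kappa_j$ the transition kernel. The connectivity coefficients $\beta_{ij}$ may have either sign.

We work with the stationary version of (2). Units $1,\dots,p$ are recorded on $[0,T]$, and any others are hidden. Let
$$S=\{(i,j):i\ne j,\ i,j\le p,\ \beta_{ij}\ne0\},$$
and let $B$ be the $p\times p$ indicator matrix of $S$. Self-loops are allowed in (2) but are not counted.

## 3 Similarity of Multi-Experiment Hawkes Networks

### 3.1 Oracle Similarity

Suppose the same $p$ units are recorded in $M$ independent experiments, indexed by superscripts. All parameters may vary between experiments. If the durations differ, $T$ denotes the shortest. The oracle similarity is
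$$
d^o_{m,m'}=|S^{(m)}\cap S^{(m')}|=\langle B^{(m)},B^{(m')}\rangle,\qquad \langle a,a'\rangle=\sum_{i,j}a_{ij}a'_{ij}.
$$

### 3.2 Data-Driven Similarity

Fix a window length $A$, a map $z$ from spike trains on $[0,A)$ to a finite set $\mathcal Z$, and a function $\Psi$ of distributions on $\mathcal Z^2$. Their choice is discussed in Section 4.

Let $L=\lfloor T/2A\rfloor$, and apply $z$ to $2L$ consecutive windows of $N_i$. Write the result as $Y_i=(Y_i^1,Y_i^2)$, with halves $Y_i^1,Y_i^2\in\mathcal Z^L$. For $v,v'\in\mathcal Z^L$, define the edge test
$$
\phi(v,v')=\mathbf 1\Big\{\Psi\Big(\frac1L\sum_{l=1}^L\delta_{(v_l,v'_l)}\Big)>\frac12\Big\}.
$$
For fixed $T$, this test can make order $p^2$ false discoveries, while there are only $O(p)$ edges. We cancel these errors by running the same test on mismatched halves:
$$
\Phi(Y_i,Y_j)=\tfrac12\big\{\phi(Y_i^1,Y_j^1)+\phi(Y_i^2,Y_j^2)-\phi(Y_i^1,Y_j^2)-\phi(Y_i^2,Y_j^1)\big\}.
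$$
Set $\Phi_{ij}=\Phi(Y_i,Y_j)$ for $i\neq j$, and $\Phi_{ii}=0$. Our estimator is
$$
\widehat d_{m,m'}=\langle\Phi^{(m)},\Phi^{(m')}\rangle, \tag{3}
$$
truncated to $[0,Kp]$, where $K$ bounds the degrees. Computing all similarities takes $O(Mp^2T+M^2p^2)$ operations.

The correction is the shift predictor of Perkel et al. (1967), applied here to the decision of a test. Inner products across independent samples are familiar from covariance testing (Li and Chen, 2012). The key property of $\Phi$ is that the two halves of a spike train have the same law, so that
$$
\mathbb E\,\Phi(y,Y_j)=\mathbb E\,\Phi(Y_j,y)=0\qquad\text{for every fixed }y. \tag{4}
$$
This identity is exact, whatever the law of $N_j$. We will show that it reduces the total effect of the false discoveries from $p^2e^{-cT}$ to $pe^{-cT}$.

## 4 Similarity Estimation Consistency and Optimality

All proofs are in Appendix A. Let $\mathcal P$ be a class of processes satisfying the following assumptions with fixed $K\ge2$ and $\gamma<1$.

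**Assumption 1.** *Each $g_i$ is $\alpha_i$-Lipschitz, and $g_i(\mu_i)\le K$. Put $h_{ij}(t)=\alpha_i|\beta_{ij}\kappa_j(t)|$ and $\Omega_{ij}=\int_0^\infty h_{ij}$. For every $n\geq 1$, the spectral norm and the largest row sum of $\Omega^n$ are at most $K\gamma^n$.*

This is a uniform stability requirement. It is weaker than requiring both norms of $\Omega$ to be bounded away from one, as Wang and Shojaie (2021) do. The intensities need not be bounded.

**Assumption 2.** *For all $i,j$, we have $h_{ij}\le K$ and $\int_0^\infty t\,h_{ij}(t)\,dt\le K\Omega_{ij}$.*

**Assumption 3.** *Each row and column of $(\beta_{ij})$ has at most $K$ nonzero entries.*

We also need an edge to be visible in the joint law of its endpoints. Let $P_i$ and $P_{ij}$ be the laws of $z(N_i)$ and $(z(N_i),z(N_j))$ on one window.

**Condition 1.** *The function $\Psi$ is Lipschitz. For every process in $\mathcal P$ and all $i\ne j$,*
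$$
\Psi(P_{ij})\ge1\ \text{ if }\beta_{ij}\ne0,\qquad \Psi(P_{ij})\le0\ \text{ if }\beta_{ij}=0,\qquad \Psi(P_i\otimes P_j)\le0 .
$$

Corollary 1 verifies this condition for standard models. Throughout, $p\ge4$, $T\ge\max(1,2A)$ and $M\le p^K$. The positive constants $c,C$ may change from line to line. They depend only on the class and on $(A,z,\Psi)$, and never on $p$, $M$, $T$ or the number of hidden units.

**Theorem 1.** *Suppose Assumptions 1–3 and Condition 1 hold. For any $M\ge2$ experiments from $\mathcal P$,*
$$
\mathbb E\max_{m\ne m'}|\widehat d_{m,m'}-d^o_{m,m'}|\le C\,p\min\{1,e^{-cT}\log M\}.
$$
*In particular, for $\delta>0$, with probability at least $1-C\delta^{-1}e^{-cT}\log M$,*
$$
d^o_{m,m'}>d^o_{l,l'}+\delta p\ \Longrightarrow\ \widehat d_{m,m'}>\widehat d_{l,l'}\qquad\text{for all }m\ne m',\ l\ne l'.
$$

Thus $\widehat d$ is order-preserving at every resolution, and taking $\delta<1/p$ preserves every strict inequality. If a stimulus is presented twice, the similarity of the two runs is its number of edges. With two runs per stimulus, edge counts and Hamming distances are therefore estimated at the same rate.

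**Corollary 1.** *Let $\mathcal P$ consist of the processes that satisfy Assumptions 1–3, have $1/K\le|\beta_{ij}|\le K$ whenever $\beta_{ij}\neq0$, and belong to a given one of the following families. Then there are $A,z,\Psi$ for which Condition 1, and hence Theorem 1, holds.*

1. *Linear processes: $g_i(x)=\max(x,0)$, $\kappa_j(t)=e^{-t}$, $\beta_{ij}\ge0$, $\beta_{ii}=0$ and $\mu_i\ge1/K$.*
2. *Unknown links with a transmission delay: $g_i\ge1/K$, $e^{-|x|}/K\le g_i'(x)\le K$ and $|\mu_i|\le K$. The units share a fixed bounded, integrable kernel $\kappa$ whose one-sided limits at some $u_0>0$ exist and differ.*
3. *Saturating links with a general kernel: the units share a fixed nondecreasing Lipschitz link $g$, with limits $0<g_-<g_+<\infty$ at $\mp\infty$. The $\mu_i$ lie in a fixed compact interval on which $g_-<g<g_+$. The units share a fixed bounded, integrable kernel $\kappa$ that exceeds a positive constant on some interval.*

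The first family contains the circles and stars of Wang and Shojaie (2021). Its test combines the two- and three-spike contrasts introduced by Mossel and Sridhar (2026). In the second family the test compares two bins of the cross-correlogram, so (3) is built from cross-covariances alone. In the third, it measures the firing rate of one unit after a burst of the other.

The lower bounds use very simple networks. Fix $g,\mu,\kappa$ and $\beta>0$ such that either $1/K\le g\le K$, or $g(x)=\max(x,0)$, $\mu>0$ and $\kappa(t)=e^{-t}$. A *matching process* is one in which all units use $g,\mu,\kappa$ and the edges are vertex-disjoint with coefficient $\beta$. For large $K$, each family in Corollary 1 contains all matching processes for some such choice.

**Theorem 2.** *Suppose $\mathcal P$ contains all matching processes for one such choice.*

*(a) For $M\geq2$, every estimator $\widetilde d$ satisfies*
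$$
\sup\ \mathbb E\max_{m\ne m'}|\widetilde d_{m,m'}-d^o_{m,m'}|\ge c\,p\min\{1,e^{-CT}\log M\},
$$
*where the supremum is over $M$ experiments from $\mathcal P$.*

*(b) Suppose $M\ge1$ experiments are known to share one network $S$ with $s\le p/4$ edges. Every estimator $\widetilde S$ satisfies*
$$
\sup\ \mathbb E|\widetilde S\triangle S|\ge s\,\big(1-2e^{CMT}p^{-1/2}\big).
$$

Part (a) and Theorem 1 give (1). Part (b) with $M=1$ shows how far comparison is from learning. If $T\to\infty$ and $T=o(\log p)$, no estimator of a network improves on the empty graph by more than a factor $1-o(1)$ in the worst case. Yet the overlap of two networks is estimated with error $o(p)$.

## 5 Multi-Experiment Network Estimation

We now use $\widehat d$ to decide which experiments to pool. We compare rows of the similarity matrix, as in the neighborhood smoothing of Zhang et al. (2017):
$$
\widehat D_{m,m'}=\max_{l\notin\{m,m'\}}|\widehat d_{m,l}-\widehat d_{m',l}|.
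$$

**Algorithm 1.** The inputs are an integer $n$ with $16\le n<M$ and a resolution $\delta\in(0,1)$. Put $\zeta=\delta p/(3+2\log_2M)$. For each experiment $m$:

1. For integers $t\ge0$, let $\widehat J_t=\{m'\ne m:\widehat D_{m,m'}\le t\zeta\}$.
2. Find the smallest $t$ with $|\widehat J_t|\ge n$ and $|\widehat J_{t+2}|\le2|\widehat J_t|$.
3. Put $(i,j)$ in $\widehat S^{(m)}$ if $\Phi^{(m')}_{ij}>1/2$ for more than half of the $m'\in\widehat J_t$.

Step 2 allows the same data to be used for selecting neighbors and for voting. Let $\rho_m$ be the $n$th smallest of the distances $|S^{(m)}\triangle S^{(m')}|$, $m'\ne m$.

**Theorem 3.** *Under the conditions of Theorem 1, with probability at least*
$$
1-C\delta^{-1}e^{-cT}(\log M)^2-M^2p^2(Ce^{-cT})^n,
$$
*we have $|\widehat S^{(m)}\triangle S^{(m)}|\le384(\rho_m+\delta p)$ for all $m$. Suppose in addition that each network occurs in more than $n$ experiments, and that distinct networks differ in more than $2\delta p$ edges. Then, on the same event, $\widehat S^{(m)}=S^{(m)}$ for all $m$.*

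The first bound assumes nothing about how the networks are related. The failure probability is small once $T\ge C\log(\delta^{-1}\log M)$ and $nT\ge C\log p$. By Theorem 2(b), the second requirement is necessary even when the grouping is known. The same result shows that an error of order $\rho_m$ is unavoidable when $T=o(\log p)$, because edges present in only one experiment cannot be found.

## 6 Discussion

We have shown that the time needed to compare Hawkes networks does not grow with their size. Sparsity and weak dependence alone do not explain this, as the analogous statement for static graphical models is false.

**Proposition 1.** *Consider zero-field Ising models on $p$ nodes with degree at most two and couplings in a suitable fixed finite set. Given any fixed number of independent samples from each of two such models, every estimator of the number of shared edges has worst-case expected error at least $(1/6-o(1))p$ as $p\to\infty$.*

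The difference lies in Condition 1. Event times reveal a direct edge in the law of a single pair, while the law of two spins does not.

Several questions remain. The constants in the two exponents of (1) do not match, and we have not optimized their dependence on degree and signal strength. For the third family of Corollary 1, which relies on rare bursts, $c$ can be very small. We have shown that the term $\log\log M$ is necessary for estimating all similarities, but not that it is necessary for joint recovery. The finite-sample behavior of (3) also remains to be studied.

## Appendix A: Proofs

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. In the upper bounds we may assume that $T$ exceeds a large constant, as they are otherwise trivial.

View the matrix convolution powers $h^{*n}$ as measures on $[0,\infty)$, with $h^{*0}=I\delta_0$. Let $\Gamma=\sum_{n\ge0}h^{*n}$, which has total mass $R=\sum_{n\ge0}\Omega^n$. By Assumptions 1 and 2, the spectral norm and row sums of $R$ are at most $C$, and so is the density of each $\Gamma_{ik}$ on $(0,\infty)$. Moreover, entrywise,
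$$
\int u\,h^{*n}(du)\le Kn\,\Omega^n. \tag{5}
$$

Let $\Pi_k$ be independent unit-rate Poisson processes on $\mathbb R\times\mathbb R_+$, generating the filtration $\mathcal F_t$. Since $\Omega$ has spectral radius less than one, the stationary process can be built as an adapted solution of $N_k(dt)=\Pi_k(dt\times[0,\lambda_k(t)])$ with finite mean intensities (Brémaud and Massoulié, 1996, Theorem 7).

For a finite deterministic set $\mathcal A$ of pairs $(k,t)$, let $N^{\mathcal A}$ be the process with these events *forced*. It agrees with $N$ before the first forced time, contains the forced events, and otherwise follows the same thinning rule. A superscript $kt$ means that $(k,t)$ is forced in addition. The following coupling bound is standard; see Torrisi (2016) for its use with Poisson calculus.

**Lemma 1.** *For $N=N^{\mathcal A}$,*
$$
\mathbb E\big[\,|N_i^{kt}-N_i|(ds)\mid\mathcal F_{t-}\big]\le\Gamma_{ik}(ds-t),\qquad \mathbb E\lambda_i(s)\le C(1+|\mathcal A|).
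$$

*Proof.* Start from $N$ with the event $(k,t)$ added. Repeatedly recompute the intensities after $t$ and thin the $\Pi_i$ again. By the Lipschitz property and induction, step $n$ changes the intensity of unit $i$ at time $s$ by at most $h^{*n}_{ik}(s-t)$ in conditional mean. These bounds are summable, so the iterates converge to a solution. It equals $N^{kt}$, since a solution is determined one event at a time from its past. Summing over $n$ gives the first claim.

Without forcing, $\mathbb E\lambda_i\le K+\sum_j\Omega_{ij}\mathbb E\lambda_j$, so $\mathbb E\lambda_i\le C$. Each forced event adds at most the density of $\Gamma$. ∎

We use two martingale results. The first is the representation theorem of Last and Penrose (2011). It states that a centered square-integrable function of a Poisson process is the compensated integral of the conditional expectation, given the past, of its add-one-point difference. Adding $(t,x)$ to $\Pi_k$ forces $(k,t)$ if $x\le\lambda_k(t)$, and otherwise changes nothing. Hence
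$$
F-\mathbb EF=\sum_k\int G_k(t)\{dN_k(t)-\lambda_k(t)dt\},\qquad G_k(t)=\mathbb E[F(N^{kt})-F(N)\mid\mathcal F_{t-}], \tag{6}
$$
where forced events are omitted from $dN_k$.

The second is the Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1), in its continuous-time form. For $q\ge2$, with $G^*$ the largest absolute jump of the integral in (6),
$$
\|F-\mathbb EF\|_q\le C\sqrt q\,\Big\|\sum_k\int G_k^2\lambda_k\,dt\Big\|_{q/2}^{1/2}+Cq\,\|G^*\|_q . \tag{7}
$$

For bounded, integrable functions $w_i\geq0$, call $F$ *$w$-Lipschitz* if
$$|F(N)-F(N')|\le\sum_i\int w_i\,d|N_i-N_i'|.$$
Put $\|w\|^2=\sum_i\int w_i^2$ and $\|w\|_*^2=\sum_i\sup w_i^2$.

**Lemma 2.** *If $F$ is $w$-Lipschitz and $N=N^{\mathcal A}$ with $|\mathcal A|\le3$, then for $q\ge1$,*
$$
\|F-\mathbb EF\|_q\le C(\sqrt q\,\|w\|+q\|w\|_*).
$$

*Proof.* Since $F$ is integrable, we may truncate it and assume it is bounded. Lemma 1 gives
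$$|G_k(t)|\le u_k(t):=\sum_i\int w_i(t+s)\,\Gamma_{ik}(ds).$$
By Young's inequality and the spectral bound on $R$, we have $\|u\|\le C\|w\|$ and $\|u\|_*\le C\|w\|_*$. For $q\le2$, the claim follows from the isometry for (6).

Let $q>2$, and suppose the claim holds for all $F$ at exponent $q/2$ with constant $C_1\ge1$. The variable $V=\sum_k\int u_k^2\lambda_k\,dt$ has mean at most $C\|u\|^2$. It is $\widetilde w$-Lipschitz for $\widetilde w_j(s)=\sum_k\int u_k^2(t)h_{kj}(t-s)\,dt$, where
$$\|\widetilde w\|\le C\|u\|_*\|u\|,\qquad\|\widetilde w\|_*\le C\|u\|_*^2.$$
Thus $\|V\|_{q/2}\le CC_1(\|u\|+\sqrt q\|u\|_*)^2$. Since $G^*\le\|u\|_*$, inequality (7) gives the claim at exponent $q$ with constant $C\sqrt{C_1}$. This is at most $C_1$ if $C_1$ was chosen large enough, which closes the induction. ∎

We record two consequences, both valid with up to three forced events. Taking $w_j(s)=h_{ij}(t-s)$ gives
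$$
\|\lambda_i(t)\|_q\le Cq. \tag{8}
$$
If $F$ is a function of $Y=(Y_1,\dots,Y_p)$ that changes by at most $b_i$ when $Y_i$ changes, then taking $w_i=b_i\mathbf 1_{[0,T]}$ gives
$$
\|F-\mathbb EF\|_q\le C(\sqrt{qT}+q)\,|b|. \tag{9}
$$

**Lemma 3.** *With $\varepsilon=Ce^{-cT}$, we have $\mathbb P(\Phi_{ij}\ne B_{ij})\le\varepsilon$ for all $i,j$. Moreover, $\sum_{i,j}|\mathbb E\Phi_{ij}|\le CTp$.*

*Proof.* Let $Z$ and $Z'$ be finite-valued functions of $N_i$ on an interval $I$ and of $N_j$ on an interval $I'$. Apply (6) to the indicators $\mathbf 1\{Z=a\}$. By Lemma 1, the absolute values of their integrands sum over $a$ to at most $2\Gamma_{ik}(I-t)$. The same holds for $Z'$. The isometry therefore gives
$$
\big\|\mathrm{Law}(Z,Z')-\mathrm{Law}(Z)\otimes\mathrm{Law}(Z')\big\|_{\rm TV}\le C\sum_k\int\Gamma_{ik}(I-t)\,\Gamma_{jk}(I'-t)\,dt. \tag{10}
$$
For $I=I'=[0,T]$, the right side is at most $CT(RR^\top)_{ij}$. By (4), $\Phi$ has mean zero under the product law, so $|\mathbb E\Phi_{ij}|\le CT(RR^\top)_{ij}$. Summing over the recorded units proves the second claim.

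For the first claim, consider any of the four empirical distributions entering $\Phi_{ij}$. Each coordinate is $w$-Lipschitz with $w_i=w_j=L^{-1}\mathbf 1_{[0,T]}$ and all other weights zero. Apply Lemma 2 and Markov's inequality with $q$ a small multiple of $T$. For any fixed $\eta>0$, the empirical distribution is then within $\eta$ of its mean, except with probability $Ce^{-cT}$.

For matched halves this mean is $P_{ij}$. For mismatched halves it is the joint law of two windows whose starting times differ by $LA$. Say that $I$ is the earlier window. The integrand in (10) vanishes unless $t\le\sup I$, and in that case $\Gamma_{jk}(I'-t)\le C/T$ by (5). Also $\sum_k\int\Gamma_{ik}(I-t)\,dt\le C$. The mean is thus within $C/T$ of $P_i\otimes P_j$.

By Condition 1, except with probability $Ce^{-cT}$, both matched tests equal $B_{ij}$ and both mismatched tests equal zero. ∎

The next lemma is the main step. It is a Hanson–Wright type inequality across units, and shows that the $p^2$ dependent entries of $\Phi$ add up almost as if they were independent.

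**Lemma 4.** *For every deterministic $p\times p$ matrix $a$ and $q\ge2$,*
$$
\|\langle a,\Phi-\mathbb E\Phi\rangle\|_q\le Cq^2T^{3/2}\|a\|_F .
$$

*Proof.* We may assume $a_{ii}=0$. Put $F(Y)=\langle a,\Phi\rangle$, $\sigma_i^2=\sum_j(a_{ij}^2+a_{ji}^2)$ and
$$
\xi_i(Y)=\max_y\Big|\sum_ja_{ij}\Phi(y,Y_j)\Big|+\max_y\Big|\sum_ja_{ji}\Phi(Y_j,y)\Big|.
$$
Changing all second arguments of $\Phi$, and then all first arguments, gives
$$
|F(Y')-F(Y)|\le2\sum_i\mathbf 1\{Y_i'\ne Y_i\}\{\xi_i(Y)+\xi_i(Y')\}. \tag{11}
$$

*Step 1: moments of $\xi_i$.* For fixed $y$, each sum in $\xi_i(Y)$ has mean zero by (4). When $(k,t)$ is forced, its mean is at most $2\sum_j(|a_{ij}|+|a_{ji}|)R_{jk}\le C\sigma_i$ in absolute value, by Lemma 1. In both cases, (9) bounds its $L^{\nu+T}$ norm by $C(\nu+T)\sigma_i$. There are at most $e^{CT}$ values of $y$, so taking the maximum costs a constant factor in this norm. Hence
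$$
\|\xi_i(Y)+\xi_i(Y^{kt})\|_\nu\le C(\nu+T)\sigma_i,\qquad\nu\ge1. \tag{12}
$$

*Step 2: the martingale integrand.* By Lemma 1,
$$\mathbb P(Y_i^{kt}\ne Y_i\mid\mathcal F_{t-})\le r_{ik}(t):=\Gamma_{ik}([0,T]-t).$$
Let $\theta(r)=r\{1+\log_+(1/r)\}$, with $\theta(0)=0$. To each term of (11) with $r=r_{ik}(t)>0$, apply the conditional Hölder inequality with exponent $\nu=2+\log_+(1/r)$. We have $r^{1-1/\nu}\le er$. Also $\|\mathbb E[X^\nu\mid\mathcal F_{t-}]^{1/\nu}\|_{2q}\le\|X\|_{\max(\nu,2q)}$ for $X\geq0$. So (12) yields
$$
\|G_k(t)\|_{2q}\le C(q+T)\,v_k(t),\qquad v_k(t)=\sum_i\sigma_i\,\theta(r_{ik}(t)). \tag{13}
$$

*Step 3: summing over the network and over time.* Write $r_{ik}=\sum_nr_{ik,n}$, where $r_{ik,n}(t)=h_{ik}^{*n}([0,T]-t)$. Let $H_n$ be the indicator matrix of the support of $\Omega^n$. By Assumption 3, its spectral norm is at most $K^n$.

The function $\theta$ is countably subadditive, and $\theta(r)\le(1+s)r+e^{-s}$ for every $s\ge0$. Take $s=n\log(2K)+t_-$, where $t_-=\max(-t,0)$. Then
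$$
\theta(r_{ik,n}(t))\le C(1+n+t_-)\,r_{ik,n}(t)+(2K)^{-n}e^{-t_-}\mathbf 1\{t\le T\}(H_n)_{ik}.
$$
The function $r_{ik,n}$ has supremum at most $(\Omega^n)_{ik}$ and integral $T(\Omega^n)_{ik}$. If $0\le t+u\le T$ and $u\geq0$, then $t_-\le u$. So by (5), the function $t_-r_{ik,n}(t)$ obeys the same two bounds multiplied by $Kn$.

The matrix $U=\sum_n\{(1+n)\Omega^n+(2K)^{-n}H_n\}$ has spectral norm at most $C$. We have shown that $\sup v_k\le C(U^\top\sigma)_k$ and $\int v_k\le CT(U^\top\sigma)_k$, where $\sigma$ is zero on hidden units. Since $|\sigma|^2=2\|a\|_F^2$,
$$
\sum_k\int v_k(t)^\nu\,dt\le T\,(C\|a\|_F)^\nu,\qquad\nu\ge2. \tag{14}
$$

*Step 4: conclusion.* By Hölder's inequality and (8),
$$\|G_k^2\lambda_k\|_{q/2}\le Cq\|G_k\|_{2q}^2,\qquad \|G^*\|_q^q\le\sum_k\int\mathbb E\,\lambda_k|G_k|^q\,dt\le C\sum_k\int\|G_k\|_{2q}^q\,dt.$$
Minkowski's inequality, (13) and (14) now bound both terms of (7) by $Cq(q+T)\sqrt T\|a\|_F$. ∎

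**Proof of Theorem 1:** Truncation can only reduce the error, and it bounds the error by $Kp$.

First suppose $T\ge C_2\log p$, with $C_2$ large. By Lemma 3, all $\Phi^{(m)}$ equal $B^{(m)}$ except with probability $Mp^2\varepsilon\le Ce^{-cT}$. The claim follows. We may therefore assume $T<C_2\log p$, so that $p^{-1/4}\le e^{-cT}$.

Fix two experiments, mark the second with primes, and put $\Delta=\Phi-B$. Then
$$
\begin{aligned}
\langle\Phi,\Phi'\rangle-\langle B,B'\rangle={}&\langle\Delta,B'\rangle+\langle B,\Delta'\rangle+\langle\mathbb E\Delta,\mathbb E\Delta'\rangle\\
&+\langle\mathbb E\Delta,\Phi'-\mathbb E\Phi'\rangle+\langle\Phi-\mathbb E\Phi,\Delta'\rangle .
\end{aligned}
$$
Each entry of $\Delta$ is at most $2$ in absolute value, and is nonzero with probability at most $\varepsilon$. We bound the five terms in $L^q$, $q\ge2$.

The first two have mean at most $2Kp\varepsilon$ in absolute value, and bounded differences $4K$. By (9), their norms are at most $Cp\varepsilon+Cq\sqrt{Tp}$.

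The third is at most $2\varepsilon\sum_{i,j}|\mathbb E\Delta_{ij}|\le C\varepsilon Tp$ in absolute value, by Lemma 3.

The fourth has norm at most $Cq^2T^{3/2}\varepsilon p$, by Lemma 4.

For the fifth, condition on the second experiment and apply Lemma 4 with $a=\Delta'$. The variable $\|\Delta'\|_F^2$ has mean at most $4\varepsilon p^2$ and bounded differences $8p$. By (9), the fifth term has norm at most
$$
Cq^2T^{3/2}\big(\varepsilon p^2+q\sqrt T\,p^{3/2}\big)^{1/2}.
$$

Altogether, $\|\widehat d_{m,m'}-d^o_{m,m'}\|_q\le Cq^3pe^{-cT}$. For $q=3\log M$, the maximum over at most $M^2$ pairs costs a constant factor. The expected maximal error is thus at most $Cp\min\{1,x^3\}\le Cp\min\{1,x\}$, where $x=e^{-cT/3}\log M$. The statement on ordering follows from Markov's inequality. ∎

**Proof of Corollary 1:** Each class is closed under disjoint unions. Hence $P_i\otimes P_j$ is itself the law of a non-adjacent pair, and it suffices to separate edges from non-edges.

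For the first two families we use product densities. By the Mecke formula, the product density of events $(k_1,t_1),\dots,(k_n,t_n)$ with $t_1<\dots<t_n$ is
$$
\mathbb E\prod_{r=1}^n\lambda^{\mathcal A_r}_{k_r}(t_r),\qquad\mathcal A_r=\{(k_l,t_l):l<r\}. \tag{15}
$$
By (8), it is uniformly bounded for $n\le4$. Consider $n\le3$ disjoint bins of width $b$, each assigned a unit. The probability that every bin contains an event of its unit therefore equals the integral of (15) over the bins, up to $O(b^{n+1})$. All errors below are uniform over the class.

*Family 1.* Let $z$ record which of three consecutive bins of width $b$ are occupied. For times in $[0,3b)$, the $r$th factor in (15) differs from $\lambda_{k_r}(0)+\sum_{l<r}\beta_{k_rk_l}$ by $O(b)$ in $L^1$. By (8) and interpolation, the difference tends to zero in every $L^q$ as $b\to0$. Thus $b^{-n}$ times the occupation probabilities converge uniformly to
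$$
W_{k_1\dots k_n}=\mathbb E\prod_{r=1}^n\Big(\lambda_{k_r}(0)+\sum_{l<r}\beta_{k_rk_l}\Big).
$$
Expanding the products gives the contrasts of Mossel and Sridhar (2026),
$$
W_{ji}-W_{ij}=\beta_{ij}W_j-\beta_{ji}W_i,\qquad W_{jji}-2W_{jij}+W_{ijj}=\beta_{ji}^2W_i-2\beta_{ij}\beta_{ji}W_j .
$$
Consequently,
$$
(W_{ji}-W_{ij})^2-W_i(W_{jji}-2W_{jij}+W_{ijj})=(\beta_{ij}W_j)^2 .
$$
This is zero for a non-edge and at least $K^{-4}$ for an edge. Fix $b$ so small that the corresponding polynomial in $P_{ij}$ has error at most $K^{-4}/3$. A suitable affine function of this polynomial serves as $\Psi$.

*Family 2.* By (15), the product density of $(j,0)$ and $(i,u)$ is
$$f(u)=\mathbb E\big[\lambda_j(0)\,g_i(X(u)+\beta_{ij}\kappa(u))\big],$$
where $X(u)$ is the input to unit $i$ in $N^{j0}$, less the direct contribution of the forced event. By Lemmas 1 and 2, $X(u)$ has bounded moments. With $\kappa$ extended by zero, Lemma 1 also gives
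$$\mathbb E|X(u)-X(u_0)|\le C\int|\kappa(s+u-u_0)-\kappa(s)|\,ds\to0\quad\text{as }u\to u_0.$$
So $f$ converges from the two sides, uniformly over the class, to
$$f_\pm=\mathbb E\big[\lambda_j(0)\,g_i(X(u_0)+\beta_{ij}\kappa(u_0\pm))\big].$$
If $\beta_{ij}=0$, then $f_+=f_-$. Otherwise the difference of the two integrands has constant sign. It has magnitude at least $c$ on the event $|X(u_0)|\le C$, which has probability at least $1/2$. Hence $|f_+-f_-|\ge c$.

Let $z$ record the occupation of $[0,b)$, $[u_0-b,u_0)$ and $[u_0+b,u_0+2b)$. For small $b$, the absolute difference of the two probabilities approximating $b^2f_\pm$ separates edges from non-edges by a fixed gap.

*Family 3.* Choose $u\ge b>0$ with $\kappa\ge\kappa_0>0$ on $(u-b,u+b)$. Put $I_0=[0,b)$, $I_1=[u,u+b)$ and $\mathcal E_k=\{N_j(I_0)=k\}$ for $k\ge1$. Define
$$
r_k=b^{-1}\mathbb E[N_i(I_1)\mid\mathcal E_k]=b^{-1}\int_{I_1}\mathbb E[\lambda_i(t)\mid\mathcal E_k]\,dt .
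$$
Let $\mathcal G$ be generated by all Poisson noise except $\Pi_j$ on $I_0\times\mathbb R_+$. Since $g_-\le\lambda_j\le g_+$,
$$
e^{-g_+b}(g_-b)^k/k!\le\mathbb P(\mathcal E_k\mid\mathcal G)\le(g_+b)^k/k! .
$$
Conditioning on $\mathcal E_k$ thus changes the probability of any event in $\mathcal G$ by a factor between $C^{-k}$ and $C^k$.

For $t\in I_1$, write the input to unit $i$ as $\beta_{ij}\int_{I_0}\kappa(t-s)\,dN_j(s)+X$. On $\mathcal E_k$ the integral is at least $k\kappa_0$. Moreover $|X-\mu_i|\le\bar X$, where $\bar X$ sums the absolute contributions of all points of the $\Pi_l$ that have height at most $g_+$, excluding those of $\Pi_j$ in $I_0$.

The shot noise $\bar X$ is $\mathcal G$-measurable, and each of its exponential moments is uniformly bounded. With $\eta=\kappa_0/3K$, it follows that $\mathbb P(|X|>\eta k\mid\mathcal E_k)\le\tau_k$ for a fixed sequence $\tau_k$ decaying faster than every exponential. Also, $\bar X$ is below any fixed positive level with probability at least $c$. To see this, require that the at most $K$ parents of $i$ have no such points in a long enough recent interval, and apply Markov's inequality to the rest.

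Put $\omega(x)=g_+-g(x)$. These facts give
$$
\begin{aligned}
g_+-r_k&\le\omega(2\eta k)+g_+\tau_k&&\text{if }\beta_{ij}>0,\\
g_+-r_k&\ge\max\{\omega(\eta k)-g_+\tau_k,\ cC^{-k}\}&&\text{if }\beta_{ij}=0 .
\end{aligned}
$$
We claim that the second bound strictly exceeds the first for some $k$. Otherwise $\omega(\eta k)-\omega(2\eta k)\le2g_+\tau_k$ for all $k$. Summing along $k,2k,4k,\dots$ shows that $\omega(\eta k)$ decays faster than every exponential. This contradicts $cC^{-k}\le\omega(2\eta k)+g_+\tau_k$.

So some $r_k$ separates positive edges from non-edges by a fixed gap. The same argument with $\omega(x)=g(-x)-g_-$ gives an $r_{k'}$ for negative edges. Let $z$ record the counts in $I_0$ and $I_1$, truncated at a large level. Given the past, $N_i(I_1)$ is dominated by a Poisson variable with mean $g_+b$, so truncation preserves both gaps. The probabilities of $\mathcal E_k$ and $\mathcal E_{k'}$ are bounded below, so the truncated ratios extend to Lipschitz functions of $P_{ij}$. Take $\Psi$ to be the maximum of two suitable affine functions of them. ∎

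The lower bounds need one more lemma.

**Lemma 5.** *For an edge $j\to i$ of a matching process, the joint law of $(N_i,N_j)$ on $[0,T]$ has a density $\ell$ with respect to the product of its marginals, and $\int\ell^2\le e^{C_0T}$ for a constant $C_0$.*

*Proof.* By data processing, $\int\ell^2$ can only increase if we reveal more about either unit. We reveal the whole source path $w$ on $\mathbb R$.

Suppose $1/K\le g\le K$. Given $w$, the target is an inhomogeneous Poisson process. Its density $f_w$ relative to the Poisson process of rate $1/K$ satisfies $f_w\ge e^{-KT}$ and $\int f_w^2\le e^{K^3T}$. Hence $\int\ell^2\le\mathbb E\int f_w^2/\mathbb Ef_w\le e^{(K+K^3)T}$.

In the linear case, the target is the union of an independent background and the offspring of the source events. A source event at $s$ has a Poisson family of offspring in $[0,T]$, with intensity $\beta e^{-(t-s)}\mathbf 1\{t>s\}$ and mean size $m(s)\le\beta$. Reveal the nonempty families, but not their parents. They form a Poisson process with a finite intensity measure $\nu$.

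Define $\mathcal K:L^2(\nu)\to L^2(\mu\,ds)$ by letting $\mathcal Kf(s)$ be the expected value of $f$ at the family of $s$, with $f(\emptyset)=0$. By Cauchy–Schwarz, its singular values satisfy $\sigma_r^2\le1-e^{-\beta}$. Given a family $F$, the parent's time has density $\varrho_F(s)\propto e^{|F|s-m(s)}\mathbf 1\{s<\min F\}$, which is at most $|F|e^\beta$. Therefore
$$
\sum_r\sigma_r^2=\mu^{-1}\iint\varrho_F(s)^2\,ds\,\nu(dF)\le\mu^{-1}e^\beta\int|F|\,\nu(dF)=\beta e^\beta T .
$$
For bounded $f$, the conditional expectation of $e^{-\int f\,d\nu}\prod_F(1+f(F))$ given $w$ is $e^{-\mu\int\mathcal Kf}\prod_{s\in w}(1+\mathcal Kf(s))$. So conditional expectation acts on the $n$th Poisson chaos as the $n$th symmetric tensor power of $\mathcal K$. Its squared Hilbert–Schmidt norm is the integral of the squared density of the revealed pair, and equals
$$\prod_r(1-\sigma_r^2)^{-1}\le\exp(\beta e^{2\beta}T).\qquad ∎$$

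**Proof of Theorem 2:** Designate $n=\lfloor p/2\rfloor$ sources and $s$ targets. An injection $\pi$ from targets to sources defines a matching process. Let $Q$ be the product of its single-unit marginals, which does not depend on $\pi$. We also write $Q$ for its powers over experiments.

*Part (b).* Draw $\pi$ uniformly, fix a target $i$, and reveal the parents of all other targets. Then $\pi(i)$ is uniform on $n'\ge p/4$ sources. Let $\ell_j$ be the density, relative to the product law, of the data of $i$ and these sources when $\pi(i)=j$. By Lemma 5, $\mathbb E_Q\ell_j^2\le e^{C_0MT}$. By Cauchy–Schwarz, any guess $\widehat\jmath$ is correct with probability
$$
\frac1{n'}\sum_j\mathbb E_Q[\ell_j\mathbf 1\{\widehat\jmath=j\}]\le(e^{C_0MT}/n')^{1/2}.
$$
Row $i$ of $\widetilde S$ contains an error unless it equals $\{\pi(i)\}$. Summing over targets proves (b).

*Part (a).* Set $s=\lfloor\frac n2\min\{1,e^{-2C_0T}\log M\}\rfloor$. We first assume $s\ge s_0$, for a large constant $s_0$.

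*Step 1: a second moment.* This is the cycle expansion used for the broken sample problem (see Jiao et al., 2025). Let $P_{\rm same}$ be the law of two experiments with one common uniform injection, and let $\Lambda_2=dP_{\rm same}/dQ$.

Write the density of one pair over both experiments as $1+k$. The kernel $k$ integrates to zero in each variable. Its operator $k^*k$ is a positive contraction, because $k$ represents conditional expectation on centered functions. Its trace is $x=\int k^2\le e^{2C_0T}$.

Let $w_j$ be the data of source $j$, and let $\pi,\pi'$ be independent uniform injections. Integrating out the targets gives
$$
\mathbb E_Q\Lambda_2^2=\mathbb E\prod_{i=1}^s\big\{1+k^*k(w_{\pi(i)},w_{\pi'(i)})\big\}.
$$
Expand the product over sets $I$ of targets. A term vanishes unless $\pi(I)=\pi'(I)$, since otherwise some source appears exactly once. For $|I|=a$, this event has probability $\binom na^{-1}$. Given the event, $\pi^{-1}\pi'$ is a uniform permutation of $I$, and a cycle of length $l$ contributes $\operatorname{tr}(k^*k)^l\le x$. Under a uniform permutation, $x^{\#\text{cycles}}$ has mean $x(x+1)\cdots(x+a-1)/a!$. As $\binom sa/\binom na\le(s/n)^a$ and $s/n\le1/2$,
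$$
\mathbb E_Q\Lambda_2^2\le(1-s/n)^{-x}\le e^{2xs/n}\le M. \tag{16}
$$

*Step 2: comparison with independent injections.* Let $P_{\rm ind}$ be the law of two experiments with independent uniform injections. Its density is $\Lambda_1\Lambda_1'$, where $\Lambda_1$ and $\Lambda_1'$ are also the marginal densities of the two experiments under $P_{\rm same}$. Hence $P_{\rm same}(\Lambda_1<1/8)\le1/8$, and likewise for $\Lambda_1'$. By (16), $P_{\rm same}(\Lambda_2>4M)\le1/4$. So $\Lambda=dP_{\rm same}/dP_{\rm ind}$ satisfies
$$P_{\rm same}(\Lambda\le256M)\ge1/2.$$

*Step 3: hiding one pair.* Form $M'=\lfloor M/2\rfloor$ disjoint pairs of experiments. Under $P_0$, all injections are independent. Under $P_1$, one uniformly chosen pair shares its injection.

Let $Z$ be the average of $\Lambda\mathbf 1\{\Lambda\le256M\}$ over the pairs. Then $Z\le dP_1/dP_0$, $1/2\le\mathbb E_0Z\le1$ and $\mathbb E_0Z^2\le1+256M/M'\le769$. By Cauchy–Schwarz, the two error probabilities of any test sum to at least
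$$
\mathbb E_0\min(1,Z)\ge\mathbb E_0\frac{Z}{1+Z}\ge\frac{(\mathbb E_0Z)^2}{\mathbb E_0Z+\mathbb E_0Z^2}\ge\frac1{3080}.
$$
Under $P_1$, some pair shares $s$ edges. Under $P_0$, the probability that some pair shares more than $s/2$ edges is at most $M2^s(n/2)^{-s/2}$. This is below $10^{-4}$ for large $s_0$, since $n\ge2s_0$ and $M\le p^K$.

Consider the test that chooses $P_1$ when some pair has estimated similarity at least $3s/4$. Outside the exceptional event, it is correct whenever the maximal error is below $s/4$. So the maximal error is at least $s/4$ with probability at least $c$ under $P_0$ or $P_1$, as required.

*Step 4: the case $s<s_0$.* Here $pe^{-2C_0T}\log M\le C$, so it suffices to prove the lower bound $ce^{-2C_0T}$. Use a single target. Its parent is source 1 in the second experiment, and either source 1 or source 2 in the first. The similarity is then one or zero.

The two error probabilities of any test sum to at least $\mathbb E_Q\min(\ell_1,\ell_2)$, where $\ell_1,\ell_2$ are the two densities of the first experiment. Under $Q$ they are independent and identically distributed given the target. By the Jensen and Paley–Zygmund inequalities,
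$$\mathbb E_Q\min(\ell_1,\ell_2)\ge\tfrac12Q(\ell_1\ge\tfrac12)^2\ge e^{-2C_0T}/32.\qquad ∎$$

**Proof of Theorem 3:** Define $D_{m,m'}$ and $J_t$ as in Section 5, with $d^o$ in place of $\widehat d$. Note that $D_{m,m'}\le|S^{(m)}\triangle S^{(m')}|$.

We work on the intersection of two events. On the first, all similarities have error at most $\zeta/2$. By Theorem 1, it fails with probability at most $C\delta^{-1}e^{-cT}(\log M)^2$. On it, $J_{t-1}\subseteq\widehat J_t\subseteq J_{t+1}$.

On the second, for every $m$, every set $J=J_t$ with $|J|\ge n$, and every $(i,j)$, fewer than $|J|/8$ experiments in $J$ have $\Phi_{ij}\ne B_{ij}$. These sets are deterministic, and there are at most $M^2$ of them. By independence and Lemma 3, each requirement fails with probability at most $(2\varepsilon^{1/8})^{|J|}$. So the second event fails with probability at most $M^2p^2(Ce^{-cT})^n$.

Fix $m$, and let $t$ be the index chosen in Step 2. At $t_0=\lceil\rho_m/\zeta\rceil+1$ we have $|\widehat J_{t_0}|\ge n$. The size can double at most $\log_2M$ times, so $t\le t_0+2\log_2M$. Put $J=J_{t+1}$ and $r=\rho_m+\delta p$. Then
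$$
\widehat J_t\subseteq J\subseteq\widehat J_{t+2},\qquad n\le|J|\le2|\widehat J_t|,\qquad D_{m,m'}\le r\quad\text{for }m'\in J.
$$
Let $k_{ij}$ count the $m'\in J$ with $B^{(m')}_{ij}\ne B^{(m)}_{ij}$. If $(i,j)$ is misclassified, at least $|J|/4$ votes in $J$ disagree with $B^{(m)}_{ij}$. Fewer than $|J|/8$ of these are test errors, so $k_{ij}\ge|J|/8\ge2$.

Take distinct $m',l\in J$, and choose $m^*\notin\{m,m'\}$ with $|S^{(m)}\triangle S^{(m^*)}|\le\rho_m$. The matrix $B^{(m')}-B^{(m)}$ has inner product at most $r$ in absolute value with both $B^{(l)}$ and $B^{(m^*)}$. Replacing $B^{(m^*)}$ by $B^{(m)}$ changes the latter by at most $\rho_m$. Hence
$$
\sum_{i,j}k_{ij}(k_{ij}-1)=\sum_{m'\ne l\in J}\langle B^{(m')}-B^{(m)},B^{(l)}-B^{(m)}\rangle\le|J|^2(2r+\rho_m).
$$
Each misclassified pair contributes at least $|J|^2/128$ to the left side. There are thus at most $128(2r+\rho_m)\le384r$ such pairs.

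Under the additional assumptions, $\rho_m=0$ and $r=\delta p$. Suppose $S^{(m')}\neq S^{(m)}$. In the definition of $D_{m,m'}$, take $l$ to be another experiment with the network of $m$, and then one with the network of $m'$. This gives $2D_{m,m'}\ge|S^{(m)}\triangle S^{(m')}|>2r$, so $m'\notin J$. All $k_{ij}$ therefore vanish, and no pair is misclassified. ∎

**Proof of Proposition 1:** We may assume that $6$ divides $p$. On three spins, consider the law
$$\tfrac18(1+a_1x_2x_3+a_2x_1x_3+a_3x_1x_2),$$
whose pairwise correlations are $a_1,a_2,a_3$. When positive, it is a zero-field Ising model. An edge is absent exactly when its correlation is the product of the other two.

Let $\rho=1/4$, and form two six-node models, each from two independent triples. The first uses correlations $(\rho,\rho,\rho^2)$ and $(-\rho,\rho,-\rho^2)$, and has four edges. The second uses $(\rho,\rho,-\rho^2)$ and $(-\rho,\rho,\rho^2)$, and has six. The two models have the same multiset of pairwise marginals.

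Take $p/6$ independent copies of one of these models, relabel the nodes uniformly at random, and use the result in both experiments. With $n$ samples per experiment, each node yields a vector in $\{\pm1\}^{2n}$. The histogram of these vectors is sufficient for deciding which model was used.

This histogram is a sum of $p/6$ independent, identically distributed lattice vectors. Their finite support, mean and covariance are the same under both models. By the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) and Scheffé's lemma, both histograms approach the same discretized Gaussian law in total variation. The two models are thus asymptotically indistinguishable, while their numbers of shared edges differ by $p/3$. ∎
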